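# Learning Intersections of Half-spaces under Concentrated Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the complexity of learning an intersection of $k$ half-spaces in $n$ dimensions depends on the concentration of the examples. Suppose their distribution is unknown and has density at most $p$ with respect to the uniform distribution on the ball, the uniform distribution on the hypercube, or the Gaussian. Our algorithm runs in time $\exp(O(L^4\sqrt{\log p}+L^7))$, where $L$ is logarithmic in $n$, $k$, $\log p$, the inverse error and the inverse of a soft margin. The square root is optimal for statistical query algorithms. Thus the dimension in the distribution-free bound $2^{\tilde O(\sqrt n)}$ of Patel and Vempala can be replaced by $\log p$, the entropy that the distribution lacks. For non-concentrated distributions on the ball no margin is needed, and the time is quasi-polynomial in $n$, $k$ and $1/\epsilon$. The algorithm uses low-degree polynomials to examine random tilts of the distribution that are too far away to be sampled.

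## 1 Introduction

An intersection of $k$ half-spaces can be learned from few examples, but the time this takes depends greatly on how the examples are distributed. Two extremes have been studied closely.

At one extreme the distribution is uniform or Gaussian. Blum and Kannan [5] learned a constant number of half-spaces on the ball in polynomial time. Klivans, O'Donnell and Servedio [14] obtained time $n^{\mathrm{poly}(1/\epsilon)\log k}$ for the Gaussian, Vempala [22] improved the dependence on $n$, and Kane [12] obtained $n^{O(\log k/\epsilon^2)}$ on the hypercube.

At the other extreme the distribution is arbitrary. Alman, Patel and Servedio [1] achieved time $2^{\tilde O(\sqrt n)}$ for constant $k$, and Lu [16] sharpened this for $k=2$. Patel and Vempala [18] achieved $2^{\tilde O(\sqrt n)}$ for polynomially many half-spaces with an inverse polynomial soft margin. This matches the known lower bounds [15, 20].

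What happens in between? Vempala [21] measured the distance from uniformity by a parameter $p$ that bounds the density from above and below. He called a distribution *non-concentrated* if $p=\mathrm{poly}(n)$, and stated a running time whose dependence on $p$ is $p^{2k}$. Recently Diakonikolas, Iakovidis, Kane and Ma [7] assumed only an upper bound $p$ on the density relative to the Gaussian. They obtained time $n^{O(m)}\exp(m^{O(m)})$ with $m=O(\log(kp/\epsilon))$. For $k=n$ and $p=n$ we know of no published bound better than the distribution-free one. Moreover, any argument that passes to the uniform distribution at error $\epsilon/p$ must pay a factor of $p$.

We show that the right dependence is exponential in $\sqrt{\log p}$ over the whole range. Only an upper bound on the density is needed. The result has three consequences.

- Very concentrated distributions are still easier than arbitrary ones. On $\{-1,1\}^n$, polynomially many half-spaces with polynomially bounded integer weights can be learned under *every* distribution of min-entropy at least $n-\Delta$ in time $2^{\sqrt{\Delta}\,\mathrm{polylog}(n/\epsilon)}$, for $\Delta\ge1$. For example, $p=2^{n^{0.1}}$ costs $2^{\tilde O(n^{0.05})}$.
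- Non-concentrated distributions on the ball can be handled in time quasi-polynomial in $n$, $k$ and $1/\epsilon$, with no assumption on the half-spaces.
- The statistical query complexity is determined for every $\Delta$, up to polylogarithmic factors in the exponent.

There are two limitations. The hypothesis is not an intersection of half-spaces. Also, when $p$ is more than quasi-polynomial, or the domain is the hypercube, we need a soft margin $\rho$ as in [18]. It enters the exponent only through $\log(1/\rho)$.

Here is the idea. By boosting, it is enough to find one statistic on which the reweighted positive and negative examples differ. Let $w\cdot x\le b$ be a constraint that many negatives violate, and imagine reweighting both classes by $e^{\lambda w\cdot x}$. As $\lambda$ grows, either the classes come apart or the positives pile up against the hyperplane. In the second case $w$ is a direction of small variance. A distribution with $p=e^\Delta$ has only $O(\Delta)$ such directions, so its covariance matrix reveals a subspace of dimension $O(\Delta)$ that nearly contains $w$.

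Since $w$ is unknown, we reweight by $e^{h\cdot x}$ for a random $h$ with coordinates of size $\sigma$. With probability about $e^{-\lambda^2/\sigma^2}$, the component of $h$ along $w$ is $\lambda$. Sampling the reweighted distribution takes about $e^{\sigma^2n}$ examples, and balancing the two costs gives $\sqrt n$ in the exponent. Our main observation is that this distribution need not be sampled. Its unnormalized moments are polynomials in $\tanh h$, and for random $h$ hypercontractivity lets us truncate them at degree about $\sigma^2\Delta$. The balance now gives $\sqrt\Delta$.

This reaches only polylogarithmic $\lambda$. Once we have a subspace close to $w$, we can tilt much harder inside it, double $\lambda$, and obtain a closer subspace. The truncation requires $h$ to be independent of the subspace, so after each improvement we keep the subspace and discard everything else.

Several ingredients come from earlier work. Alternating a normalization with a lucky Gaussian guess is the method of [1]. Normalizing by the positives alone, and comparing the moments of the two classes, appears in [16]. A similar balance gives the square root in the reweighting arguments of [2]. Our tilts are a discrete form of Eldan's stochastic localization [11], viewed as a Gaussian channel [10]. Outlier removal goes back to [3], and the bound on the number of thin directions is in the spirit of Chang's lemma [6]. The search for a relevant subspace originates in [5, 21, 22], and is combined with boosting in [7, 8].

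Section 2.1 proves the truncation estimate and Section 2.2 bounds covariance matrices. Sections 2.3 and 2.4 show that the subspace improves, and Section 2.5 completes the proof on the hypercube. Section 2.6 reduces the ball and the Gaussian to the hypercube. Section 2.7 gives the lower bound.

### 1.1 Preliminaries

The target is $P=\{x: w_i\cdot x\le b_i,\ i=1,\dots,k\}$, where the $w_i$ are unit vectors. Labeled examples $(x,y)$ with $y=\pm1$ are drawn from an unknown distribution $\mathcal D$. Normally $y=1$ exactly when $x\in P$, but we will only use that positive examples lie in $P$. The *soft margin* is
$$\eta(\rho)=\Pr[\,y=-1\text{ and } w_i\cdot x<b_i+\rho\text{ for all } i\,].$$

The *reference measure* is the uniform distribution on $\Omega=\{-1,1\}^n$, the uniform distribution on the unit ball, or the standard Gaussian. We say that $\mathcal D$ has *parameter* $p$ if $\Pr[x\in A]$ is at most $p$ times the reference measure of $A$, for every $A$. A *statistical query* algorithm [13] sees $\mathcal D$ only through estimates, within a given tolerance, of the means of $[-1,1]$-valued functions. We count operations on real numbers, and treat Gaussian sampling and the diagonalization of a symmetric matrix as polynomial-time primitives.

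Until Section 2.6 the domain is $\Omega$. Densities, norms $\|g\|_q$ and Fourier coefficients $\hat g(I)$ refer to the uniform measure, and $x^I=\prod_{i\in I}x_i$. For $h\in\mathbf R^n$ put $\theta_i=\tanh h_i$ and
$$K_h(x)=\frac{e^{h\cdot x}}{\prod_i\cosh h_i}=\sum_I\theta^Ix^I,\qquad K_h^{\le d}(x)=\sum_{|I|\le d}\theta^Ix^I .$$
Then $K_h$ is the density of the product measure with mean $\theta$, and $|K_h^{\le d}|\le(n+1)^d$. We use two classical inequalities.

**Fact 1** (hypercontractivity; see [17, Chapter 9]). *For $g:\Omega\to\mathbf R$ and $0\le\gamma\le1$, we have $\sum_I\gamma^{|I|}\hat g(I)^2\le\|g\|_{1+\gamma}^2$.*

**Fact 2** (Talagrand [19]). *Let $\nu$ be a product measure on $\Omega$, and let $F$ be a convex 1-Lipschitz function on $\mathbf R^n$ with median $M$ under $\nu$. Then $\nu(|F-M|\ge v)\le4e^{-v^2/16}$.*

### 1.2 The Algorithm

The input is $k$, $p$ and $\epsilon,\delta,\rho\in(0,1/2]$. Let $C$ be a sufficiently large absolute integer constant, and set
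$$L=\Big\lceil C\ln\frac{nk\ln(3p)}{\epsilon\rho}\Big\rceil,\quad \Delta=\lceil\ln p\rceil+CL^6,\quad m=10^4\Delta,\quad \sigma^2=\frac L{\sqrt\Delta},\quad T=2L,\quad J=8L,$$
$$R=20\sigma^2m,\quad B=6RT,\quad d=\lceil CL^3\sqrt\Delta\,\rceil,\quad \tau=e^{-3B}(n+1)^{-d},\quad \ell_t=2^{1-t}\sqrt n .$$
Note that $R=2\cdot10^5L\sqrt\Delta$, and that
$$B\le\Delta,\qquad T\sigma^2\le\frac1{100L},\qquad 4^{-L}\le\ell_{T-1}\le\frac\rho2. \tag{1}$$

The algorithm maintains a function $H:\Omega\to\mathbf R$, initially zero. Let $\omega(v)=\min\{1,\max\{0,1-v\}\}$, $\kappa_+=1$ and $\kappa_-=\epsilon$. Define two measures on $\Omega$ by
$$\mu_\pm(A)=\kappa_\pm\,\mathsf E\big[\omega(yH(x))\,\mathbf 1\{x\in A,\ y=\pm1\}\big].$$
Each has total mass at most 1 and density at most $e^\Delta$. To *ask a query* $q:\Omega\to[-1,1]$ is to estimate both $\int q\,d\mu_+$ and $\int q\,d\mu_-$ within $\tau$, using fresh examples. The query *separates* if the two answers differ by more than $3\tau$.

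A *trial* consists of *passes* $r=0,\dots,T-1$. Each pass receives a subspace $U$ from the previous one, starting with $U=\{0\}$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $U$ and $U^\perp$. Pass $r$ draws $z\in\Omega$ uniformly and sets $h=0$ and $\phi\equiv1$. It runs *stages* $t=0,\dots,r$, each consisting of Steps 1 and 2, and ends with Step 3.

1. **Peel off outliers.** Put $\phi_0=\phi$. For $j=0,\dots,J-1$ do the following. Ask the queries $(n+1)^{-d}x^I\phi_jK_h^{\le d}$ for all $|I|\le2$. Divide the answers for $\mu_+$ by the one with $I=\emptyset$, and regard the ratios as moments of a distribution on $\Omega$. (If the divisor is not positive, use the uniform distribution.) Let $a_j$ be the resulting mean. To get $\Sigma_j$, take the resulting covariance matrix, replace its negative eigenvalues by zero, and add $\ell_t^2\,\mathrm{Id}$. Put
$$G_j=\Sigma_j+\Pi^\perp,\quad u_j(x)=\sigma G_j^{-1/2}\Pi(x-a_j),\quad E_j=\{x:|u_j(x)|^2\le R\},\quad \phi_{j+1}=\phi_j\mathbf 1_{\Omega\setminus E_j}.$$
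Finally put $u_J=0$ and $E_J=\Omega$. The *layers* $F_j=E_j\setminus\bigcup_{i<j}E_i$, for $0\le j\le J$, partition $\Omega$.

2. **Tilt at random.** Independently draw $j$ uniformly from $\{0,\dots,J\}$, $o\sim N(\sigma z,\mathrm{Id})$ and $o'\sim N(0,\mathrm{Id})$. Update
$$h\leftarrow h+\sigma o,\qquad \phi\leftarrow\phi\cdot\mathbf 1_{F_j}\cdot\min\Big\{1,\ \exp\big(o'\cdot u_j-\tfrac12|u_j|^2-3R\big)\Big\}.$$

3. **Identify the relevant subspace.** Take the matrix $\Sigma_0$ of the last stage, and orthonormal eigenvectors for its $\min\{m,n\}$ smallest eigenvalues. Round their entries to the nearest multiples of $e^{-3L}$. The span of the rounded vectors is the next $U$.

4. **Boost.** Run $\lceil e^{3BT}\ln(4/(\tau^2\delta))\rceil$ complete trials. If some query $q$ separated, change its sign if necessary so that the answer for $\mu_+$ is the larger, replace $H$ by $H+\tau q$, and repeat this step. Otherwise stop, and output the hypothesis that labels $x$ positive when $H(x)>0$.

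The functions $\phi$ and $\phi_j$ always take values in $[0,1]$ and depend on $x$ only through $\Pi x$. Each rounded vector $v$ in Step 3 gives at most $e^{5L}$ values of $v\cdot x$ on $\Omega$. So $\Pi x$ takes at most $e^{5Lm}$ values.

## 2 Analysis

**Theorem 1.** *Let $\mathcal D$ have parameter $p$ with respect to any of the three reference measures. With probability at least $1-\delta$, a hypothesis of error at most $\eta(\rho)+\epsilon$ can be found with running time and number of examples*
$$\exp\Big(O\big(L^4\sqrt{\log p}+L^7\big)\Big)\log^2\frac1\delta,\qquad L=O\Big(\log\frac{nk\log(3p)}{\epsilon\rho}\Big).$$
*The algorithm uses only statistical queries.*

**Corollary 2.** *Intersections of $k$ half-spaces are PAC-learnable in the following times, omitting the factor $\log^2(1/\delta)$.*

*(a) On the hypercube, for integer weights of magnitude at most $W$ and any distribution of min-entropy at least $n-\Delta_0$: time $\exp(O(L^4\sqrt{\Delta_0}+L^7))$, with $L=O(\log(nkW/\epsilon))$.*

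*(b) For the ball or the Gaussian, arbitrary half-spaces and any distribution with parameter $p$: time $\exp(O(\log^7(nkp/\epsilon)))$.*

**Proof.** In (a), $p=2^{\Delta_0}$. We may take the thresholds to be integers, and then $\eta(1/(2W\sqrt n))=0$. In (b), a slab of width $\rho$ has reference measure at most $\rho\sqrt n$. So $\rho=\epsilon/(2kp\sqrt n)$ gives $\eta(\rho)\le\epsilon/2$. □

In Sections 2.1–2.4 we fix $H$. We assume that every answer is accurate to within $\tau$ and is a deterministic function of the algorithm's earlier random choices. Section 2.5 justifies this.

### 2.1 Estimating a distant tilt

Fix a pass and everything that precedes it, including $U$. At any point of the pass, $h=t\sigma^2z+\sigma\sqrt t\,\xi$ for some $t\le T$ and a standard Gaussian vector $\xi$. So the $\theta_i=\tanh h_i$ are independent and symmetric. Moreover $\mathsf E\theta_i^2\le2T\sigma^2=\gamma/4$, where
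$$\gamma=8T\sigma^2\le1 .$$
The monomials $\theta^I$ are orthogonal. Hence Fact 1 gives, for every $g$ and every integer $d'\ge0$,
$$\mathsf E\Big(\sum_{|I|\ge d'}\hat g(I)\theta^I\Big)^2\le4^{-d'}\|g\|_{1+\gamma}^2 . \tag{2}$$

The functions $\phi_j$ depend on $h$, so we need an error bound that covers all of them at once. Let $Y$ range over the level sets of $x\mapsto\Pi x$ in $\Omega$, and define
$$\mathrm{Err}(h)=\sum_\pm\sum_{|I|\le2}\sum_Y\Big|\int_Yx^I\big(K_h-K_h^{\le d}\big)\,d\mu_\pm\Big| .$$
This bounds the total error made by replacing $K_h$ with $K_h^{\le d}$ in the integrals $\int x^I\phi_jK_h\,d\mu_\pm$, whatever $\phi_j$ is.

**Lemma 1.** *With probability at least $1-e^{-3B}$, $\mathrm{Err}(h)\le e^{-3B}$ at the start of every stage of the pass.*

**Proof.** Let $f$ be the density of $\mu_+$ or $\mu_-$. Apply (2) to $g=x^If\mathbf 1_Y$. The corresponding term of $\mathrm{Err}(h)$ has expectation at most $2^{-d}\|f\mathbf 1_Y\|_{1+\gamma}$. There are at most $e^{5Lm}$ sets $Y$, and $f\le e^\Delta$, $\|f\|_1\le1$. By Hölder's inequality,
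$$\sum_Y\|f\mathbf 1_Y\|_{1+\gamma}\le e^{5Lm\gamma}\|f\|_{1+\gamma}\le e^{\gamma(5Lm+\Delta)} .$$
Both $\gamma(5Lm+\Delta)$ and $B$ are $O(L^3\sqrt\Delta)$, with constants independent of $C$. So
$$\mathsf E\,\mathrm{Err}(h)\le2(n+1)^2\,2^{-d}e^{\gamma(5Lm+\Delta)}\le e^{-7B}.$$
Markov's inequality and a union bound over at most $T$ stages finish the proof. □

### 2.2 The covariance of a tilted distribution

The next lemma limits the number of directions in which a tilted distribution can be unusually wide or thin.

**Lemma 2.** *Suppose $|h_i|\le3/4$ for all but at most $\Delta$ coordinates. Let $\pi$ be a probability distribution on $\Omega$ with density at most $e^{2\Delta}K_h$ and covariance $\Sigma$. Then*

*(a) $\mathrm{tr}(\Pi_V\Sigma)\le2m$ for the orthogonal projection $\Pi_V$ onto any subspace $V$ of dimension at most $m$;*

*(b) fewer than $m$ eigenvalues of $\Sigma$ are at most $1/4$.*

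**Proof.** Let $\nu$ be the product measure with density $K_h$. For a vector $a$, let $F(x)=|\Pi_V(x-a)|$, with median $M$ under $\nu$. By Fact 2,
$$\mathsf E_\pi(F-M)^2\le\int_0^\infty\min\{1,4e^{2\Delta-v/16}\}\,dv\le72\Delta .$$
The same bound holds for $\nu$. So $(\mathsf E_\pi F^2)^{1/2}$ and $(\mathsf E_\nu F^2)^{1/2}$ differ by at most $17\sqrt\Delta=0.17\sqrt m$.

For (a), take $a=\mathsf E_\nu x$. Then $\mathsf E_\nu F^2\le m$, so $\mathrm{tr}(\Pi_V\Sigma)\le\mathsf E_\pi F^2\le(1.17)^2m$.

For (b), let $\dim V=m$ and take $a=\mathsf E_\pi x$. All but at most $\Delta$ coordinates have variance at least $1/2$ under $\nu$, so $\mathsf E_\nu F^2\ge(m-\Delta)/2$. Thus $\mathrm{tr}(\Pi_V\Sigma)=\mathsf E_\pi F^2\ge(0.70-0.17)^2m>m/4$ for every such $V$. □

The following bound will show that the set $E_j$ of Step 1 holds at least half of the remaining mass.

**Lemma 3.** *Let $\Sigma\succeq0$ satisfy Lemma 2(a), let $\dim U\le m$, and let $G\succeq\Sigma+\Pi^\perp$ be positive definite. Then $\|\Sigma^{1/2}\Pi G^{-1/2}\|_F^2\le6m$.*

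**Proof.** Let $\Pi'$ be the projection onto the row space of $\Pi G^{-1/2}$, which has dimension at most $m$. Put $X=\Pi^\perp G^{-1/2}\Pi'$. Then
$$\Sigma^{1/2}\Pi G^{-1/2}=\Sigma^{1/2}G^{-1/2}\Pi'-\Sigma^{1/2}X .$$
Since $G\succeq\Sigma$, the first term has Frobenius norm at most $\sqrt m$. Since $G\succeq\Pi^\perp$, the matrix $X$ has operator norm at most 1. So $XX^T\preceq\Pi_V$, where $V$ is the range of $X$ and has dimension at most $m$. The second term therefore has Frobenius norm at most $\sqrt{2m}$. Finally, $(1+\sqrt2)^2<6$. □

### 2.3 Lucky samples

Suppose now that some constraint $w\cdot x\le b$ of the target satisfies
$$\mu_-(S)\ge\epsilon^2/k,\qquad\text{where } S=\{x:w\cdot x\ge b+\rho\}. \tag{3}$$
In particular $\mu_-(S)\ge e^{-L}$. Define the *slack* $s(x)=b+\rho-w\cdot x$. It is at most 0 on $S$ and at least $\rho$ on the support of $\mu_+$. Since $S$ is nonempty, $s\le2\sqrt n=\ell_0$ on all of $\Omega$. Put $\lambda_0=0$ and $\lambda_t=7L/\ell_t$ for $t\ge1$.

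The *transcript* of the pass is the list of triples $(j,o,o')$ drawn in Step 2. The first $t$ triples determine $h$ and $\phi$ at the start of stage $t$, and everything computed in Step 1 of that stage. Write $W_t=\phi K_h$ for the weight function at the start of stage $t$. Let $\mathsf Q_z$ be the law of the transcript given $z$. The actual law $\mathsf Q$ is the average of the $\mathsf Q_z$. On the first $t$ triples,
$$\frac{d\mathsf Q_x}{d\mathsf Q}=K_h(x). \tag{4}$$

To describe what a lucky transcript looks like, we define another law $\mathsf P_x$ for each $x\in\Omega$. It is used only in the analysis. In stage $t$, let $j$ be the index of the layer containing $x$. Put
$$\beta=\lambda_{t+1}-\lambda_t,\qquad c=\frac\beta\sigma\,\Pi^\perp w,\qquad c'=\frac\beta\sigma\,G_j^{1/2}w .$$
If $j=J$ or $|c|^2+|c'|^2>R$, we say that the stage *stalls*, and use $c=c'=0$ instead. Then draw
$$o=\sigma x+c+\xi,\qquad o'=u_j(x)+c'+\xi',$$
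with fresh standard Gaussian vectors $\xi,\xi'$. The shifts $c,c'$ are determined by $j$ and the earlier triples. We always have $|u_j(x)|^2\le R$ and $|c|^2+|c'|^2\le R$.

Let $\Lambda_t(x)$ be the density $d\mathsf P_x/d\mathsf Q$ on the first $t$ triples. One stage contributes to $d\mathsf P_x/d\mathsf Q_x$ the factor
$$(J+1)\,\mathbf 1_{F_j}(x)\,\exp\big(o'\cdot u_j(x)-\tfrac12|u_j(x)|^2\big)\,e^{\chi(x)},$$
where
$$\chi(x)=c\cdot(o-\sigma x)+c'\cdot(o'-u_j(x))-\tfrac12\big(|c|^2+|c'|^2\big).$$
Let $D_t(x)$ be the product of $(J+1)e^{3R+\chi(x)}$ over the first $t$ stages. Comparing with Step 2 and using (4), we get
$$W_t(x)D_t(x)\le\Lambda_t(x). \tag{5}$$
Equality holds if, at $x$, the exponential in Step 2 was at most 1 in each of these stages.

In a stage that does not stall, $\sigma c\cdot x+c'\cdot u_j(x)$ equals $\beta\,w\cdot x$ plus a term independent of $x$. So if none of the first $t$ stages stalls,
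$$D_t(x)=\Gamma_t\,e^{\lambda_ts(x)} \tag{6}$$
for some $\Gamma_t>0$ that depends only on the transcript. This is how the shifts plant the tilt $e^{\lambda_tw\cdot x}$ in $W_t$.

Now draw $x^*$ from $\mu_-$ conditioned on $S$, and then a transcript from $\mathsf P_{x^*}$. Call the resulting law $\mathsf P$. Its density with respect to $\mathsf Q$ on the first $t$ triples is
$$\bar\Lambda_t=\frac1{\mu_-(S)}\int_S\Lambda_t\,d\mu_- .$$
Say that $x$ is *typical* at stage $t$ if equality holds in (5) and $D_t(x)\le e^{5RT}$. A transcript is *lucky* if the following hold for every stage $t$, where $j$ is the index drawn in that stage.

- **(L1)** $\bar\Lambda_t\ge e^{-L}$.
- **(L2)** $\int\Lambda_t\,d\mu_+\le e^L\bar\Lambda_t$.
- **(L3)** $\int_{S'}\Lambda_t\,d\mu_-\ge e^{-2L}\bar\Lambda_t$, where $S'$ is the set of typical points of $S\cap F_j$.
- **(L4)** At the start of the stage, $|h_i|\le3/4$ for all but at most $\Delta$ coordinates.

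**Lemma 4.** *Under $\mathsf P$, the transcript is lucky with probability at least $1/2$.*

**Proof.** Fix $t$. Since $\bar\Lambda_t$ is the density of $\mathsf P$, (L1) fails with probability at most $e^{-L}$. Each $\Lambda_t(x)$ is a probability density, so $\int\Lambda_t\,d\mu_+/\bar\Lambda_t$ has $\mathsf P$-expectation at most 1. Hence (L2) fails with probability at most $e^{-L}$.

For (L3), observe that in every stage
$$o'\cdot u_j(x^*)-\tfrac12|u_j(x^*)|^2\le\tfrac32R+\xi'\cdot u_j(x^*),\qquad \chi(x^*)\le\tfrac12R+(c\cdot\xi+c'\cdot\xi').$$
Given $x^*$ and the past, the last term on each right-hand side is a centered Gaussian of variance at most $R$. It exceeds $R$ with probability at most $e^{-R/2}$. Since $J+1\le e^{R/2}$, the point $x^*$ is typical except with probability $2Te^{-R/2}$.

Given the first $t$ triples, the probability that $x^*$ is typical and lies in a specified layer $F_j$ is
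$$\frac{1}{\mu_-(S)\bar\Lambda_t}\int_{S'}\Lambda_t\,d\mu_- .$$
The layers for which this is below $e^{-L}$ account for total probability at most $(J+1)e^{-L}$. Every other layer satisfies (L3), because $\mu_-(S)\ge e^{-L}$.

For (L4), write $h=t\sigma^2x^*+\sigma\sum c+\sigma\sum\xi$, with sums over the earlier stages. By (1), the first vector has entries of magnitude at most $1/4$. The second has squared length at most $\sigma^2T^2R=8\cdot10^5L^4\le\Delta/16$, so at most $\Delta$ of its entries exceed $1/4$ in magnitude. The entries of the third have variance at most $1/(100L)$, so all have magnitude at most $1/4$ except with probability $2ne^{-3L}$.

Summed over at most $T$ stages, these failure probabilities are less than $1/2$. □

**Lemma 5.** *Under the actual law $\mathsf Q$, the transcript is lucky with probability at least $e^{-2B}/16$.*

**Proof.** Let $\mathcal E$ be the set of lucky transcripts. Relative to $\mathsf Q_x$, each stage of $\mathsf P_x$ fixes one of $J+1$ equally likely indices. It also shifts a standard Gaussian by the vector $(c,\,u_j(x)+c')$, of squared length at most $4R$. So the factor that the stage contributes to $d\mathsf P_x/d\mathsf Q_x$ has conditional second moment at most $(J+1)e^{4R}\le e^{5R}$. By Cauchy–Schwarz,
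$$\mathsf P_x(\mathcal E)^2\le e^{5RT}\,\mathsf Q_x(\mathcal E).$$

Let $g\le e^{2\Delta}$ be the density of $x^*$. By (4), the average of $\mathsf Q_{x^*}$ has density $\sum_I\hat g(I)\theta^I$ with respect to $\mathsf Q$. By (2), this density has $L^2(\mathsf Q)$ norm at most $\|g\|_{1+\gamma}\le e^{2\gamma\Delta}\le e^{RT}$. Averaging over $x^*$ and using Cauchy–Schwarz again,
$$\tfrac14\le\mathsf P(\mathcal E)^2\le e^{6RT}\,\mathsf Q(\mathcal E)^{1/2}=e^B\,\mathsf Q(\mathcal E)^{1/2}. \qquad\square$$

### 2.4 Improving the subspace

**Lemma 6.** *Assume (3), and suppose pass $r$ receives a subspace with $|\Pi^\perp w|\le10\ell_r$. Then with probability at least $e^{-3B}$ one of the following happens: some query of the pass separates, or $r<T-1$ and the new subspace is within distance $10\ell_{r+1}$ of $w$.*

**Proof.** By Lemmas 1 and 5, with probability at least $e^{-2B}/16-e^{-3B}\ge e^{-3B}$ the transcript is lucky and $\mathrm{Err}(h)\le e^{-3B}$ in every stage. Assume this, and assume that no query separates. We show by induction that no stage stalls.

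Consider stage $t\le r$, and suppose that no earlier stage stalled, so that (6) holds. Let $j$ be the index drawn in this stage. For $i\le\min\{j,J-1\}$ put
$$Z_i^\pm=\int\phi_iK_h\,d\mu_\pm .$$
Let $\pi_i$ be the probability distribution proportional to $\phi_iK_h\,\mu_+$.

*The mass is not small.* On $S'$ we have $\phi_iK_h=W_t=\Lambda_t/D_t$. There $D_t\le e^{5RT}$ by typicality, and $D_t\le\Gamma_t$ by (6) and $s\le0$. So (L3) gives
$$Z_i^-\ge e^{-2L}\bar\Lambda_t\max\{e^{-5RT},\ 1/\Gamma_t\}. \tag{7}$$
By (L1), $Z_i^-\ge2e^{-B}$. The query with $I=\emptyset$ did not separate, so
$$|Z_i^+-Z_i^-|\le5\tau(n+1)^d+\mathrm{Err}(h)\le6e^{-3B}.$$
Hence $Z_i^+\ge Z_i^-/2\ge e^{-B}$. By (1), $\pi_i$ has density at most $e^{2\Delta}K_h$. With (L4), this shows that Lemma 2 applies to $\pi_i$.

*The slack is small.* By (5), (6), (L2) and (7),
$$\int W_t\,e^{\lambda_ts}\,d\mu_+\le\frac{e^L\bar\Lambda_t}{\Gamma_t}\le e^{3L}Z_i^-\le e^{4L}Z_i^+. \tag{8}$$
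For $t\ge1$, Markov's inequality gives $\pi_i(s>\ell_t)\le e^{-3L}$. Also $0\le s\le\ell_0\le4^L\ell_t$ on the support of $\pi_i$. Therefore
$$\mathsf E_{\pi_i}s^2\le2\ell_t^2. \tag{9}$$
For $t=0$ this is immediate from $0\le s\le\ell_0$.

*The estimates are accurate.* After multiplication by $(n+1)^d$, the answers for $\mu_+$ are within $2e^{-3B}$ of the integrals $\int x^I\phi_iK_h\,d\mu_+$. Since $Z_i^+\ge e^{-B}$, the mean $a$ and covariance $\Sigma$ of $\pi_i$ are estimated with Euclidean and Frobenius errors $O(ne^{-2B})$. By (1), these errors are below $\min\{\ell_t,\ell_t^2\}$. Replacing negative eigenvalues by zero does not increase the Frobenius error. So $|a_i-a|\le\ell_t$ and $\Sigma\preceq\Sigma_i\preceq\Sigma+2\ell_t^2\,\mathrm{Id}$. With (9),
$$w^T\Sigma_iw\le4\ell_t^2. \tag{10}$$

*The peeling ends.* By Lemma 3 and $G_i\succeq\ell_t^2\,\mathrm{Id}$,
$$\mathsf E_{\pi_i}|u_i|^2\le\sigma^2(6m+1)\le R/2 .$$
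So $\pi_i(E_i)\ge1/2$. If $j\ge J-1$, it follows that $Z_{J-1}^+\le2^{1-J}Z_0^+$. But (8) gives $Z_0^+\le e^{4L}Z_{J-1}^+$, and $e^{4L}<2^{J-1}$. Hence $j<J-1$.

*The stage does not stall.* We have $\beta\le14L/\ell_t$ and $|\Pi^\perp w|\le10\ell_t$. By (10) with $i=j$,
$$|c|^2+|c'|^2=\frac{\beta^2}{\sigma^2}\big(2|\Pi^\perp w|^2+w^T\Sigma_jw\big)\le\frac{196\cdot204\,L^2}{\sigma^2}\le R .$$
This completes the induction.

Now take $t=r$ and $i=0$. Since $s\ge\rho$ on the support of $\pi_0$, (9) gives $\rho^2\le2\ell_r^2$. By (1), $r<T-1$.

Let $V$ be the span of the eigenvectors chosen in Step 3. By Lemma 2(b) and $\Sigma_0\succeq\Sigma$, all remaining eigenvalues of $\Sigma_0$ exceed $1/4$. So (10) shows that $w$ is within $4\ell_r$ of $V$. Rounding the basis moves the projection of $w$ onto $V$ by at most $ne^{-3L}\le\ell_r$. The new subspace is thus within $5\ell_r=10\ell_{r+1}$ of $w$. □

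The first pass satisfies the hypothesis of Lemma 6, since $|w|=1\le10\ell_0$. Applying the lemma to each pass in turn gives the following.

**Corollary 3.** *If some constraint of the target satisfies (3), a trial asks a separating query with probability at least $e^{-3BT}$.*

### 2.5 Boosting

We now prove Theorem 1 for the hypercube. The argument is the usual one for boosting with bounded weights [9].

Answer each query from its own batch of $O(\tau^{-2}\log(N/\delta))$ examples, where $N$ bounds the total number of queries. For the analysis, replace any estimate that is off by more than $\tau$ with the exact value. By Hoeffding's inequality, this changes the run with probability at most $\delta/2$. Once the batches are fixed, the corrected answers are accurate and deterministic, as we assumed.

Let $\psi(v)=\int_v^\infty\omega$ and $\Phi(H)=\mathsf E[\kappa_y\psi(yH(x))]$. Then $\Phi\ge0$ and $\Phi(0)\le1/2$. The function $\omega$ is 1-Lipschitz, and a query used for an update has $\int q\,d\mu_+-\int q\,d\mu_-\ge\tau$. So
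$$\Phi(H+\tau q)\le\Phi(H)-\tau\Big(\int q\,d\mu_+-\int q\,d\mu_-\Big)+\frac{\tau^2}2\le\Phi(H)-\frac{\tau^2}2 .$$
There are therefore at most $\tau^{-2}$ updates. By Corollary 3 and a union bound, the probability of stopping while some constraint satisfies (3) is at most $\delta/2$.

Suppose we stop and no constraint satisfies (3). A misclassified example has $\omega(yH(x))=1$. So misclassified negatives have probability at most
$$\eta(\rho)+k\cdot\frac{\epsilon^2/k}{\epsilon}=\eta(\rho)+\epsilon .$$
The first query of a trial is the constant $(n+1)^{-d}$, and it did not separate. So misclassified positives have probability at most
$$\mu_+(\Omega)\le\mu_-(\Omega)+5e^{-3B}\le2\epsilon .$$
The total error is at most $\eta(\rho)+3\epsilon$, and we rescale $\epsilon$.

The running time is polynomial in $1/\tau$, $(n+1)^d$ and $e^{BT}$, times $\log^2(1/\delta)$. Each of these three quantities is $\exp(O(L^4\sqrt\Delta))$, and $\sqrt\Delta=O(\sqrt{\log p}+L^3)$. □

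### 2.6 The ball and the Gaussian

The ball reduces to the Gaussian by scaling. By Stirling's formula, the ball of radius $\sqrt n$ has volume $\Omega((2\pi e)^{n/2}/\sqrt n)$. The Gaussian density on it is at least $(2\pi e)^{-n/2}$. So if $x$ has parameter $p$ on the unit ball, then $\sqrt n\,x$ has parameter $O(p\sqrt n)$ with respect to the Gaussian. Margins only grow.

To reduce the Gaussian to the hypercube, let $A=\sqrt{2\ln(4np/\epsilon)}$ and discard the examples outside $[-A,A]^n$. They have probability at most $\epsilon/2$, and the remaining distribution has parameter at most $2p$.

Let $M=\lceil C(nA/\rho)^4\rceil$. Round each coordinate $x_i$ to the nearest number $\tilde x_i$ of the form $(2j-M)/\sqrt M$. Replace it by a uniformly random string in $\{-1,1\}^M$ with sum $\sqrt M\tilde x_i$. This produces a point $x'\in\{-1,1\}^{nM}$.

Write $\varphi$ for the standard normal density. By Stirling's formula, a uniform string has this sum with probability $2M^{-1/2}\varphi(\tilde x_i)(1+O(A^4/M))$. The interval that rounds to $\tilde x_i$ has Gaussian measure $2M^{-1/2}\varphi(\tilde x_i)(1+O(A/\sqrt M))$. The second quantity is at most $1+1/n$ times the first. So $x'$ has parameter at most $2ep$ on the hypercube.

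For each unit vector $w$ there is a unit vector $w'$ with $w'\cdot x'=w\cdot\tilde x$. This differs from $w\cdot x$ by at most $\sqrt{n/M}\le\rho/4$. So all positive examples satisfy the constraints $w_i'\cdot x'\le b_i+\rho/4$. A negative example that violated an old constraint by $\rho$ violates the new one by $\rho/2$.

Apply the hypercube case with margin $\rho/2$ and error $\epsilon/4$. This changes $L$ by only a constant factor. Composing its hypothesis with the map $x\mapsto x'$ gives a randomized hypothesis of error at most $\eta(\rho)+3\epsilon/4$. Its randomness can be taken to be one permutation of each block, independent of $x$. To make it deterministic, try $O(\epsilon^{-1}\log(1/\delta))$ choices of the permutations and keep the best on fresh examples. This completes the proof of Theorem 1. □

The same shift of thresholds handles an arbitrary distribution on the unit ball. Add to each example a uniform point of the ball of radius $\rho/4$, and halve the result. This gives parameter $p=(8/\rho)^n$. So Theorem 1 contains the running time of [18], up to logarithmic factors in the exponent.

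### 2.7 The square root is necessary

The lower bound comes from writing parities as intersections of half-spaces, as Klivans and Sherstov did [15]. We only need to check how much concentration this takes.

**Theorem 4.** *Let $r$ be sufficiently large, $n\ge4r^2$ and $\rho=1/(3r^2\sqrt n)$. For each reference measure there is a distribution, and a family of intersections of at most $r$ half-spaces with $\eta(\rho)=0$, such that learning the family to error $1/4$ takes $2^{\Omega(r)}$ statistical queries or tolerance $2^{-\Omega(r)}$. The distribution has $\log p=O(r^2)$ for the hypercube, and $\log p=O(r^2\log r)$ for the ball and the Gaussian.*

**Proof.** On the hypercube, choose $z\in\{-1,1\}^r$ uniformly. Let the first $N=r(r+1)/2$ coordinates of $x$ be the $z_i$ and the products $z_iz_j$ for $i<j$. Let the other coordinates be uniform. Then $p\le2^N$.

For a nonempty $I\subseteq\{1,\dots,r\}$ put $X=\sum_{i\in I}z_i$. We have $z^I=1$ exactly when $(X-v)^2\ge2$ for all $v=|I|-2a$ with $a$ odd and $1\le a\le|I|$. Each $(X-v)^2$ is an affine function of $x$. Its linear coefficients are integers of total magnitude at most $3r^2$, and its value is either 0 or at least 4.

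This gives $2^r-1$ intersections with the required margin whose $\pm1$ labels are pairwise orthogonal. By the theorem of Blum et al. [4], learning a class with $D$ pairwise orthogonal concepts to error $1/4$ takes $D^{\Omega(1)}$ queries or tolerance $D^{-\Omega(1)}$.

For the Gaussian, or the ball scaled to radius $\sqrt n$, again choose $z$ uniformly. Draw $x$ from the reference measure conditioned on each of its first $N$ coordinates being within $1/(4r^2)$ of the value above. The affine functions move by at most $3/4$, so the labels are unchanged and the margin is still at least $1/(3r^2)$. On each such box the first $N$ coordinates have squared length at most $2N\le n/2$, so their reference density is $e^{-O(N)}$. Each box therefore has reference measure $r^{-O(N)}$, which bounds $p$. □

Some superpolynomial term is also needed when $p=1$. On the uniform hypercube, a parity of $\log_2k$ coordinates is an intersection of at most $k$ half-spaces. For $k\le n$, the same theorem of [4] gives a lower bound of $n^{\Omega(\log k)}$.

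### 2.8 Open problems

Is the margin necessary when $p$ is large? Our algorithm spends one pass on each scale down to $\rho$, and a distribution with parameter $p$ can occupy about $\log p$ scales near a hyperplane.

Can the same running time be achieved with a hypothesis made of $O(k)$ half-spaces? We find a subspace close to one normal vector at a time, and only until the two classes come apart.

Finally, does the bound $\exp(\tilde O(\sqrt{\log p}))$ hold when the reference measure is an unknown log-concave distribution? The main obstacle is Lemma 1, which relies on hypercontractivity for a known product measure.

## References

[1] J. Alman, S. Patel and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[2] B. Barak, P. Kothari and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *Proc. STOC*, 2017.

[3] A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. In *Proc. FOCS*, 1996.

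[4] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. STOC*, 1994.

[5] A. Blum and R. Kannan. Learning an intersection of k halfspaces over a uniform distribution. In *Proc. FOCS*, 1993.

[6] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal* 113, 2002.

[7] I. Diakonikolas, G. Iakovidis, D. M. Kane and M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.

[8] I. Diakonikolas, D. M. Kane and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

[9] C. Domingo and O. Watanabe. MadaBoost: a modification of AdaBoost. In *Proc. COLT*, 2000.

[10] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory* 68, 2022.

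[11] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23, 2013.

[12] D. M. Kane. The average sensitivity of an intersection of half spaces. In *Proc. STOC*, 2014.

[13] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45, 1998.

[14] A. Klivans, R. O'Donnell and R. A. Servedio. Learning geometric concepts via Gaussian surface area. In *Proc. FOCS*, 2008.

[15] A. Klivans and A. Sherstov. Unconditional lower bounds for learning intersections of halfspaces. *Machine Learning* 69, 2007.

[16] S. Lu. Learning intersections of two halfspaces. arXiv:2612.19653, 2026.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

[19] M. Talagrand. A new look at independence. *Annals of Probability* 24, 1996.

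[20] S. Tiegel. Improved hardness results for learning intersections of halfspaces. arXiv:2402.15995, 2024.

[21] S. Vempala. A random sampling based algorithm for learning intersections of half-spaces. Manuscript; other versions appear in *Proc. FOCS*, 1997, and *Journal of the ACM* 57, 2010.

[22] S. Vempala. Learning convex concepts from Gaussian distributions with PCA. In *Proc. FOCS*, 2010.
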